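# Stickiness Is a Regularizer: Following the Leader on a Random Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow the Leader can suffer linear regret, and the standard repairs alter the function that it minimizes. We show that it is enough to alter *when* it is consulted. Call a player sticky if, after each round, she either keeps her action or moves to an exact minimizer of the cumulative loss. We let her move at the rings of a Poisson clock whose intensity is drawn once, at random. With $S$ expected updates in $T$ rounds, her regret against an oblivious adversary is $O(T/\log S)$ for linear losses in any dimension, and $O(T\log N/\log S)$ for $N$ actions. Both bounds are optimal, even among sticky players who choose their update times by looking at the losses. The same rule has sublinear regret for Lipschitz losses in any fixed dimension, and for every class of finite Littlestone dimension.

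## 1 INTRODUCTION

The simplest way to learn from a stream is to refit a model to all past data from time to time, and to serve that model until the next refit. Refitting in every round is the Follow the Leader algorithm (FTL), which an adversary defeats by making two actions trade places. No-regret algorithms avoid this by regularizing, perturbing or subsampling the objective. Infrequent updating is usually treated as a separate concern, to be paid for with additional regret.

The SOLO algorithm of Karimi et al. (2019) is analyzed in this way. It follows the decision path of a no-regret algorithm, catches up only at the events of a Poisson process, and is charged for the distance by which it trails. In one of their experiments, however, trailing *improved* the results, and the authors suggest that not updating may itself act as a regularizer.

In this work we ask whether the strongest form of that suggestion is true. *If all other regularization is removed, so that the path being followed is that of FTL, can the timing of updates alone give sublinear regret?*

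It can, and the timing need not depend on the data. Our algorithm draws $\varepsilon$ uniformly from $[\frac12,1]$ and then, in each round, moves to the leader with probability $S^\varepsilon/T$. Intuitively, an adversary can make leaders trade places at any one time scale, but bounded losses do not let her do so at all scales at once. For linear losses, this obstruction turns out to be Hilbert's inequality.

We also determine how much timing can achieve. The table gives the best worst-case regret per round of a sticky player with $S$ expected updates, with Lipschitz constants, diameters and loss ranges normalized. A single algorithm attains all of the upper bounds.

| Losses | Optimal regret per round |
|---|---|
| Linear, any dimension | $\Theta(1/\log S)$ |
| Convex and Lipschitz in $\mathbb R^d$ | $\Theta(1/\log S+S^{-\Theta(1/d)})$ |
| Lipschitz in $\mathbb R^d$ | $\Theta(\min\{1,d/\log S\})$ |
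| Arbitrary, $N$ actions | $\Theta(\min\{1,\log N/\log S\})$ |
| Littlestone dimension $d\le\frac12\log S$ | $\Omega\big(\frac d{\log S}\big)$ and $O\big(\frac d{\log S}\log\frac{\log S}d\big)$ |

These rates are much slower than those of regularized algorithms. Our lower bounds show that the gap is unavoidable for anyone who only ever refits exactly.

### 1.1 Related Work

FTL, known in game theory as fictitious play, has small regret when leaders change rarely (de Rooij et al., 2014) and under curvature conditions (Huang et al., 2017). Its known worst-case repairs add noise to the objective (Hannan, 1957; Kalai and Vempala, 2005), regularize it, or fit a random subset of the past (Li and Tewari, 2018). Inertia has been added to fictitious play to obtain convergence in potential games (Marden et al., 2009). To our knowledge, no sublinear worst-case regret bound was known for a player who moves only to exact leaders.

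Learning with few updates is well studied when the player may move anywhere (Altschuler and Talwar, 2018; Sherman and Koren, 2021; Mhaisen and Iosifidis, 2026). For convex losses, Agarwal et al. (2023) obtain regret $\tilde O(\sqrt T+\sqrt d\,T/S)$ by sampling from regularized Gibbs distributions. Another line of work accesses the actions only through an optimization oracle (Hazan and Koren, 2016; Assos et al., 2023; Attias et al., 2026). There the learner may query modified data and combine many answers, and she obtains faster rates than a sticky player can.

Closest in technique is selective prediction (Drucker, 2013; Qiao and Valiant, 2019, 2021), from which we take the idea of a log-uniform time scale. In its learning version, the learner picks one window and competes with the best of $N$ models on that window. Exact minimization over the preceding window has excess risk $O(\sqrt{N/\log T})$ and can fail already for $N=\Theta(\log T)$, so Qiao and Valiant (2021) replace it by exponential weights. Our benchmark is different. We keep exact minimization, over the whole history, and obtain a tight logarithmic dependence on $N$.

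## 2 PRELIMINARIES

An oblivious adversary fixes losses $f_1,\dots,f_T:\mathcal X\to\mathbb R$. In round $t$ the player chooses $y_t\in\mathcal X$ and then sees $f_t$. Let $F_s=\sum_{t\le s}f_t$, and assume that each $F_s$ attains its minimum. The regret and the consistency cost are

$$\mathcal R_T=\sum_{t=1}^Tf_t(y_t)-\min F_T,\qquad \kappa_T=\sum_{t=2}^T\mathbf 1_{y_t\ne y_{t-1}}.$$

We assume $|f_t(x)-f_t(x')|\le B$ for all $t,x,x'$. When the losses are $L$-Lipschitz on a set of Euclidean diameter $D$, we take $B=LD$.

**Sticky Players** A *leader at time $s$* is a minimizer of $F_s$. A player is *sticky* if, for each $t\ge1$, the action $y_{t+1}$ is either $y_t$ or a leader at time $t$. The first action is arbitrary. She may use $f_1,\dots,f_t$ and private randomness both to decide whether to move and to break ties. She has *budget $S$* if $\mathbb E[\kappa_T]\le S$ on every loss sequence.

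**Decision Path and Lag** For the upper bounds, let $x_s$ be a leader at time $s$, selected by any rule that depends only on the losses seen so far. Thus $x_0,\dots,x_T$ is the decision path of FTL. The *lag* of $x_s$ at time $t$ is

$$\Delta(s,t)=F_t(x_s)-F_t(x_t)\ge0.$$

Clearly $\Delta(s,s)=0$. Since $F_u(x_u)\le F_u(x_v)$, all times $s,u,v$ satisfy

$$\Delta(s,v)-\Delta(s,u)\le(F_v-F_u)(x_s)-(F_v-F_u)(x_v)\le B|v-u|.\tag{1}$$

**Note on notation.** Logarithms are natural, asymptotic notation hides absolute constants, and $S$ is an integer with $2\le S\le T$ unless stated otherwise. We use the standard volume bound that, for $\delta\le1$, a subset of $\mathbb R^d$ of diameter at most $D$ can be partitioned into at most $(5/\delta)^d$ cells of diameter at most $\delta D$.

## 3 THE STICKY FTL ALGORITHM

The algorithm updates whenever a Poisson process of intensity $-\log(1-q)$ has an event during the current round. The parameter $q$ is itself random.

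**Algorithm 1** Sticky Follow the Leader

```
Draw ε uniformly from [1/2, 1] and set q ← S^ε / T
y_1 ← x_0
for t = 1, ..., T do
    Play y_t and observe f_t
    With probability q, set y_{t+1} ← x_t
    Otherwise set y_{t+1} ← y_t
end for
```

Since $q\le S/T$, the algorithm has budget $S$. The density of $q$ is $2/(q\log S)$ on $[\sqrt S/T,S/T]$. Hence, for every function $\varphi\ge0$,

$$\mathbb E[q\,\varphi(q)]\le\frac2{\log S}\int_0^1\varphi(q)\,dq,\qquad\text{and always}\qquad\frac1q\le\frac T{\sqrt S}\le\frac T{\log S}.\tag{2}$$

**Analysis** We first express the regret through the lags (Proposition 1). We then show that averaging over $q$ produces a kernel of Hilbert type with small norm (Lemma 2). The trade-offs for linear and convex losses follow (Theorems 3 and 5). No step uses the length of the decision path, which may be of order $T$.

### 3.1 Regret

Extend the clock to all integers, so that, given $q$, each integer is a *ring* independently with probability $q$. Let $\bar p(t)$ be the last ring before $t$, and let $\bar n(t)$ be the first ring at or after $t$. Given $q$, both $t-\bar p(t)$ and $\bar n(t)-t+1$ are geometric with mean $1/q$. Put

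$$p(t)=\max\{\bar p(t),0\},\qquad n(t)=\min\{\bar n(t),T\}.$$

Then $y_t=x_{p(t)}$. The distinct intervals $(p(t),n(t)]$ partition $[T]$. We call them *holding intervals* and denote their set by $\mathcal I$.

**Proposition 1.** *For every realization of the clock,*

$$\mathcal R_T=\sum_{(s,t]\in\mathcal I}\Delta(s,t)\le\sum_{t=1}^T\big(f_t(x_{p(t)})-f_t(x_{n(t)})\big).$$

*Proof.* The loss on $(s,t]\in\mathcal I$ is $F_t(x_s)-F_s(x_s)=\Delta(s,t)+\min F_t-\min F_s$, and the minima telescope. For the inequality, apply (1) with $u=s$ and $v=t$. □

This is the usual be-the-leader argument (Kalai and Vempala, 2005), applied to holding intervals.

### 3.2 Averaging over the Intensity

After averaging over $q$, the previous ring lies at distance $j$ with probability roughly proportional to $1/j$, and so does the next ring. The two enter Proposition 1 with opposite signs. The next lemma exploits this cancellation, following the Fourier proof of Hilbert's inequality.

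**Lemma 2.** *Let $g_1,\dots,g_T$ be fixed vectors of norm at most $L$, and let $x_0,\dots,x_T$ be fixed points in a set of diameter $D$. Then*

$$\mathbb E\sum_{t=1}^T\langle g_t,x_{p(t)}-x_{n(t)}\rangle\le\frac{8LDT}{\log S}.$$

*Proof.* Set $v_s=x_s-x_0$ for $0\le s\le T$, and $v_s=0$ for all other integers. Then $x_{p(t)}-x_{n(t)}=v_{\bar p(t)}-v_{\bar n(t)}$ unless $\bar n(t)>T$, in which case the two sides differ by at most $D$ in norm. Given $q$, the expected number of exceptional rounds is at most $1/q$. By (2), they contribute an error of at most $LDT/\log S$.

With $w_j=\mathbb E[q(1-q)^{j-1}]$, we have

$$\mathbb E[v_{\bar p(t)}-v_{\bar n(t)}]=\sum_{j\ge1}w_j(v_{t-j}-v_{t+j-1}).$$

This is a convolution. Its Fourier multiplier at frequency $2\phi$ has modulus $2|\sum_jw_j\sin((2j-1)\phi)|$, and by symmetry it suffices to consider $0<\phi\le\pi/2$. For $0\le\rho<1$,

$$\sum_{j\ge1}\rho^{j-1}\sin((2j-1)\phi)=\operatorname{Im}\frac{e^{i\phi}}{1-\rho e^{2i\phi}}=\frac{(1+\rho)\sin\phi}{|1-\rho e^{2i\phi}|^2}\ge0.$$

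The integral of this expression over $\rho\in[0,1]$ is

$$\operatorname{Im}\big[-e^{-i\phi}\log(1-e^{2i\phi})\big]=\Big(\frac\pi2-\phi\Big)\cos\phi+\sin\phi\,\log(2\sin\phi)\le\frac\pi2-\phi+\phi\log2\le\frac\pi2.$$

By (2) with $\rho=1-q$, the multiplier has modulus at most $2\pi/\log S$. Plancherel's theorem and the Cauchy–Schwarz inequality bound the main term by $\frac{2\pi}{\log S}\cdot L\sqrt T\cdot D\sqrt T$. Finally, $2\pi+1<8$. □

### 3.3 Regret vs. Consistency Trade-offs

Proposition 1 and Lemma 2 immediately give our first result.

**Theorem 3** (Linear losses)**.** *If $f_t(x)=\langle g_t,x\rangle$ with $\|g_t\|\le L$, and $\mathcal X$ has diameter $D$, then Algorithm 1 satisfies*

$$\mathbb E[\kappa_T]\le S,\qquad\mathbb E[\mathcal R_T]\le\frac{8LDT}{\log S}.$$

For convex losses, we show that most losses are almost linear on the leaders of nearby times. The reason is that curvature accumulates: once much of it has built up between two points, they can never again both be close to optimal. We measure curvature by the midpoint gap

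$$J_f(a,b)=\tfrac12f(a)+\tfrac12f(b)-f\big(\tfrac{a+b}2\big)\ge0.$$

The following lemma uses Maurey's sampling argument.

**Lemma 4.** *Let $f$ be convex and $L$-Lipschitz on a compact convex set $K$ of diameter at most $D$, and suppose $J_f\le J$ on $K\times K$. For each integer $k\ge1$ there is a vector $g$ with $\|g\|\le L$ such that*

$$f(a)-f(b)\le\langle g,a-b\rangle+kJ+LD\,2^{-k/2}\qquad\text{for all }a,b\in K.$$

*Proof.* By the minimax theorem,

$$\min_{\|g\|\le L}\max_{a,b\in K}\big[f(a)-f(b)-\langle g,a-b\rangle\big]=\max\big[\mathbb Ef(a)-\mathbb Ef(b)-L\|\mathbb Ea-\mathbb Eb\|\big],$$

where the last maximum is over distributions of $(a,b)$ on $K\times K$. Since $\mathbb Ef(b)\ge f(\mathbb Eb)\ge f(\mathbb Ea)-L\|\mathbb Ea-\mathbb Eb\|$, it suffices to bound $\mathbb Ef(a)-f(\mathbb Ea)$.

Let $\bar a_j$ be the average of $2^j$ independent copies of $a$. Then $\mathbb Ef(\bar a_j)-\mathbb Ef(\bar a_{j+1})\le J$ for $0\le j<k$. Also $\mathbb Ef(\bar a_k)-f(\mathbb Ea)\le L\,\mathbb E\|\bar a_k-\mathbb Ea\|\le LD\,2^{-k/2}$. Adding these inequalities proves the claim. □

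**Theorem 5** (Convex losses)**.** *If the losses are convex and $L$-Lipschitz on a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter $D$, then Algorithm 1 satisfies*

$$\mathbb E[\mathcal R_T]=O\Big(LDT\Big(\frac1{\log S}+S^{-1/(32d)}\Big)\Big).$$

*Proof.* Let $W=\lceil TS^{-1/4}\rceil\le2TS^{-1/4}$ and $\delta=5S^{-1/(16d)}$. We may assume $\delta<1$, since otherwise the bound $\mathcal R_T\le BT$ suffices.

Let $K_t=\operatorname{conv}\{x_s:|s-t|\le W\}$. By (1) and convexity, $F_t\le\min F_t+BW$ on $K_t$. Therefore

$$\sum_{u\le t}J_{f_u}(a,b)=J_{F_t}(a,b)\le BW\qquad\text{for all }a,b\in K_t.\tag{3}$$

Let $J_t$ be the maximum of $J_{f_t}$ on $K_t\times K_t$, attained at $(a_t,b_t)$. Partition $\mathcal X$ into at most $(5/\delta)^d$ cells of diameter at most $\delta D$. Group the rounds by the pair of cells that contains $(a_t,b_t)$. There are at most $(5/\delta)^{2d}=S^{1/8}$ groups.

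If $t$ is the last round of a group, each round $u$ of that group has $J_u\le J_{f_u}(a_t,b_t)+2B\delta$. Midpoint gaps are nonnegative, so one application of (3) per group gives

$$\sum_{t=1}^TJ_t\le S^{1/8}BW+2B\delta T\le3B\delta T.$$

Let $g_t$ be the vector that Lemma 4 provides for $f_t$ on $K_t$. It does not depend on the clock. Both $x_{p(t)}$ and $x_{n(t)}$ lie in $K_t$, except with probability at most $2\,\mathbb E(1-q)^W\le2e^{-S^{1/4}}$. In the exceptional case, replacing $f_t$ by $\langle g_t,\cdot\rangle$ in Proposition 1 costs at most $2B$. Lemma 2 now yields

$$\mathbb E[\mathcal R_T]\le BT\Big(\frac8{\log S}+3k\delta+2^{-k/2}+4e^{-S^{1/4}}\Big).$$

With $k=\lceil2\log_2(1/\delta)\rceil$, the two middle terms are $O(\sqrt\delta)$. □

## 4 EXTENSIONS BEYOND CONVEXITY

For general losses we use the fact that an action has zero lag whenever it leads again. It is convenient to phrase this in terms of colors.

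Let $c$ be a coloring of the times $0,\dots,T$ that does not depend on the clock. Let $\operatorname{Ent}(c)$ be the entropy of the color of a uniformly random time in $[T]$. For $s<t$, let

$$\gamma_c(s,t)=t-\max\{u\le t:c(u)=c(s)\}$$

be the time since the color of $s$ was last seen. The next lemma is a discrete estimate for a Marcinkiewicz integral, proved with the maximal function (see Stein, 1970, Chapter I).

**Lemma 6.** *For every such coloring,*

$$\mathbb E\sum_{(s,t]\in\mathcal I}\gamma_c(s,t)\le\frac{(6+4\operatorname{Ent}(c))\,T}{\log S}.$$

*Proof.* We have $\gamma_c(s,t)\le t-s$, so by (2) the first and last holding intervals contribute at most $2T/\log S$. For $1\le s<t<T$, again by (2),

$$\mathbb P((s,t]\in\mathcal I)=\mathbb E[q^2(1-q)^{t-s-1}]\le\frac2{\log S}\cdot\frac1{(t-s)(t-s+1)}.\tag{4}$$

Fix a color class $E\subseteq[T]$ and a time $t$. Let $N_j=|E\cap[t-j,t-1]|$ and $\mu(t)=\max_{j\ge1}N_j/j\le1$. All $s\in E$ with $s<t$ have the same value $\gamma=\gamma_c(s,t)$. If $\gamma\ge1$, then $N_j=0$ for $j<\gamma$. Using $\frac1{i(i+1)}=\sum_{j\ge i}\frac2{j(j+1)(j+2)}$, we get

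$$\sum_{s\in E,\,s<t}\frac{\gamma}{(t-s)(t-s+1)}=\gamma\sum_{j\ge\gamma}\frac{2N_j}{j(j+1)(j+2)}\le2\mu(t).\tag{5}$$

The final bound is trivial if $\gamma=0$.

Next, at most $|E|/\theta$ times $t\in[T]$ have $\mu(t)>\theta$. To see this, take the largest such $t$ and a $j$ with $N_j>\theta j$, discard the times in $(t-j,t]$, and repeat. The windows $[t-j,t-1]$ obtained in this way are disjoint, so their lengths sum to at most $|E|/\theta$. It follows that

$$\sum_{t=1}^T\mu(t)\le\int_0^1\min\{T,|E|/\theta\}\,d\theta=|E|\Big(1+\log\frac T{|E|}\Big).$$

The right side sums to $T(1+\operatorname{Ent}(c))$ over all color classes. Combining this with (4) and (5) completes the proof. □

**Theorem 7** (Finite action sets and Lipschitz losses)**.** *Algorithm 1 satisfies the following bounds.*

*(i) If $|\mathcal X|=N$, then $\mathbb E[\mathcal R_T]\le BT(6+4\log N)/\log S$.*

*(ii) If the losses are $L$-Lipschitz on a set $\mathcal X\subset\mathbb R^d$ of diameter $D$, then $\mathbb E[\mathcal R_T]\le50\,LDT\,d/\log S$.*

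*Proof.* (i) Take $c(s)=x_s$. The time $u=t-\gamma_c(s,t)$ has $\Delta(s,u)=0$, so (1) gives $\Delta(s,t)\le B\gamma_c(s,t)$. Apply Proposition 1 and Lemma 6.

(ii) Starting from $\{\mathcal X\}$ at level $0$, build nested partitions in which level $j$ has at most $10^{jd}$ cells, each of diameter at most $2^{-j}D$. Let $c_j(s)$ be the level-$j$ cell of $x_s$.

For $s<t$, put $u_j=t-\gamma_{c_j}(s,t)$, so that $t=u_0\ge u_1\ge\dots\ge s$. Since $\|x_s-x_{u_j}\|\le2^{-j}D$, inequality (1) shows that $\Delta(s,u_j)\to0$ and that

$$\Delta(s,u_{j-1})-\Delta(s,u_j)\le2^{1-j}B(u_{j-1}-u_j)\le2^{1-j}B\,\gamma_{c_j}(s,t).$$

Sum over $j$ and apply Lemma 6 to each $c_j$. The result follows from $\sum_{j\ge1}2^{1-j}(6+4jd\log10)\le50d$. □

These bounds cover bounded submodular utilities and Lipschitz DR-submodular utilities, provided that the leader is computed exactly.

**Unknown horizon** Run Algorithm 1 in epochs of lengths $2,3,4,\dots$, each with a fresh clock and with $S$ equal to its length. Start each epoch at the current leader, and always compute leaders from the entire history.

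At the end of an epoch, the regret is the sum of the lags of all holding intervals so far. The proof of Theorem 7(i) uses only (1), so it applies within each epoch. The epochs therefore contribute independent terms, and the term for length $k$ lies in $[0,Bk]$ and has mean $O(Bk\log N/\log k)$. An unfinished epoch adds $O(B\sqrt T)$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\mathcal R_T=O(BT\log N/\log T)$ for all large $T$. Thus *fictitious play with suitably random inertia is Hannan consistent against oblivious opponents.*

**General classes** Let $\mathcal F$ be a family of losses $\mathcal X\to[0,1]$, and fix $\delta\in(0,1)$. Consider a complete binary tree whose internal nodes carry pairs $(f,a)\in\mathcal F\times\mathbb R$. A set $V\subseteq\mathcal X$ *shatters* the tree if, for each root-to-leaf path, some $x\in V$ has $f(x)\le a$ at every left turn and $f(x)\ge a+\delta$ at every right turn.

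Let $\dim V$ be the largest depth of a shattered tree, with $\dim\emptyset=-1$. This is the sequential fat-shattering dimension (Rakhlin et al., 2015). For binary classification with the zero-one loss it is the Littlestone dimension, for every $\delta$.

**Theorem 8.** *If the losses belong to $\mathcal F$ and $\dim\mathcal X\le d$ for an integer $d\ge1$, then Algorithm 1 satisfies*

$$\mathbb E[\mathcal R_T]=O\Big(\delta T+\frac{dT}{\log S}\log\frac{2+(\log S)/d}{\delta}\Big).$$

*In particular, for Littlestone dimension $d\le\frac12\log S$ the regret is $O\big(\frac{dT}{\log S}\log\frac{\log S}d\big)$.*

Finite Littlestone dimension is necessary for sublinear regret (Ben-David et al., 2009). So whenever any algorithm learns a binary class online, exact refitting on a random clock does too. The proof colors each time by the corrections that the standard optimal algorithm of Littlestone (1988) needs to learn its leader locally. Encoding a hypothesis by such corrections is an idea of Ben-David et al. (2009).

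*Proof.* For nonempty $V$ and $f\in\mathcal F$, let $\hat f(V)=\inf\{a:\dim(V\cap\{f\le a\})=\dim V\}$. Both of the sets

$$V\cap\{f<\hat f(V)-2\delta\},\qquad V\cap\{f>\hat f(V)+2\delta\}\tag{6}$$

have smaller dimension than $V$. For the first, this follows from the definition. If the second had full dimension, we could join its tree with that of $V\cap\{f\le\hat f(V)+\delta\}$, and $V$ would shatter a deeper tree.

*The coloring.* A *block of level $k$* is an integer interval $[i2^k,(i+1)2^k)$. Let $k(q)=\lceil\log_2(1/(\delta q))\rceil$. As $q$ ranges over its support, $k(q)$ takes $\nu=O(\log S)$ values.

For each time $s$, start with $V=\mathcal X$ and visit these levels from largest to smallest. At level $k$, call a round $u\in[T]$ in the block of $s$ *bad* if $|f_u(x_s)-\hat f_u(V)|>2\delta$. While more than $\delta^22^k$ rounds are bad, make a *correction*: choose a bad round $u$, and replace $V$ by the set in (6), for $f=f_u$, that contains $x_s$. Since $V$ stays nonempty, there are at most $d$ corrections in total.

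To choose the bad rounds, take independent uniform variables $\omega_{j,i}\in[0,1)$, shared by all times $s$. The $j$-th correction uses position $\lfloor2^k\omega_{j,i}\rfloor$ of the block, for the first index $i$ that gives a bad round. This index has mean at most $\delta^{-2}$. The color $c(s)$ records the level, the index and the side of (6) for each correction.

There are at most $\binom{\nu+d}d$ possible lists of levels. A positive integer random variable with mean at most $\delta^{-2}$ has entropy at most $1+2\log(1/\delta)$, and we pad the list of indices with ones. Since conditioning reduces entropy, some fixed choice of the $\omega_{j,i}$ has

$$\operatorname{Ent}(c)\le\log\binom{\nu+d}d+d\log\frac{2e}{\delta^2}\le d\log\frac{2e^2(1+\nu/d)}{\delta^2}.\tag{7}$$

*The regret.* Condition on $q$ and let $k=k(q)$. Suppose that $(s,t]\in\mathcal I$ has $s$ and $t$ in the same level-$k$ block, and put $u=t-\gamma_c(s,t)$. The times $s$ and $u$ share their color and all their blocks of level at least $k$. They therefore have the same set $V$ at the end of level $k$. So the losses of $x_s$ and $x_u$ differ by at most $4\delta$ on all but $2\delta^22^k\le4\delta/q$ rounds of the block. Two applications of (1) give

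$$\Delta(s,t)\le\gamma_c(s,t)+4\delta(t-s)+4\delta/q.$$

The expected number of holding intervals is at most $2qT$, so the last two terms contribute at most $12\delta T$.

Every other holding interval contains a multiple of $2^k$. There are at most $\delta qT$ such multiples in $[T]$, and the interval containing any given one has expected length at most $2/q$. These intervals contribute at most $2\delta T$.

Averaging over $q$ and applying Lemma 6 with (7) proves the first claim. For the second, take $\delta=d/\log S$. □

## 5 LOWER BOUNDS

Algorithm 1 ignores the losses when deciding whether to update. We now show that looking at them does not help in the worst case.

### 5.1 Finite Action Sets

**Theorem 9.** *Let $N,S,T\ge2$. Every sticky player with $N$ actions and budget $S$ has expected regret $\Omega(T\min\{1,\log N/\log S\})$ on some sequence of losses with values in $\{-1,0,1\}$.*

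We first treat players without a budget. In our construction, each action falls behind for heavy-tailed periods and then catches up. The times at which it leads resemble the random cutout sets of Mandelbrot (1972).

**Lemma 10.** *Let $M\ge2$ and $\alpha=\frac12\min\{1,\log N/\log M\}$. There is a random sequence of $M$ losses with values in $\{-1,0,1\}$ on which every sticky player has expected regret at least $\alpha M/12$. Its cumulative losses $r_t(i)$ are nonnegative, and for every $t$ some action has $r_{t-1}(i)=r_t(i)=0$.*

*Proof.* For $s\ge0$ and $i\in[N]$, draw independent nonnegative integers $H_{s,i}$ with $\mathbb P(H_{s,i}\ge h)=\alpha/h$ for all integers $h\ge1$. At time $s$, action $i$ starts the *tent*

$$t\mapsto\max\{0,\min\{t-s,\ s+2H_{s,i}-t\}\}.$$

Let $r_t(i)$ be the maximum at time $t$ of the uncancelled tents of $i$ started before $t$, or zero if there are none. Let $Z_t=\{i:r_t(i)=0\}$. Tents are cancelled in just one case: if $H_{s,i}\ge1$ for *every* $i\in Z_s$, we cancel the tents that the members of $Z_s$ start at time $s$.

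This rule ensures $Z_s\cap Z_{s+1}\ne\emptyset$. Hence $Z_t$ is the set of leaders, and the losses $f_t=r_t-r_{t-1}$ have the stated form.

*A potential.* A tent started at $s<t$ is *rising* at time $t$ if it is uncancelled and $H_{s,i}\ge t-s$. Let $A_t(i)$ be the age $t-s$ of the oldest rising tent of $i$, or zero if there is none. Then $r_t(i)=\max\{A_t(i),r_{t-1}(i)-1\}$. So the first $t$ losses are measurable with respect to $\mathcal G_t=\sigma(A_0,\dots,A_t)$.

A sticky player adopts action $i$ only at a time $s$ with $r_s(i)=A_s(i)=0$. If she holds it until time $t$, she pays $r_t(i)\ge A_t(i)-A_s(i)$. The best action has total loss zero, so

$$\mathcal R_M\ge\sum_{t=0}^{M-1}\big(A_{t+1}(y_{t+1})-A_t(y_{t+1})\big).\tag{8}$$

*Its drift.* We claim that, for every $i$,

$$\mathbb E[A_{t+1}(i)-A_t(i)\mid\mathcal G_t]\ge\frac\alpha2\,\mathbf 1_{|Z_t|\ge2}.\tag{9}$$

Suppose first that $A_t(i)=0$. The increment is then nonnegative. If $|Z_t|\ge2$, choose $j\in Z_t\setminus\{i\}$. The increment equals one whenever $H_{t,i}\ge1$ and $H_{t,j}=0$, which has probability $\alpha(1-\alpha)\ge\alpha/2$.

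Suppose now that $A_t(i)=a\ge1$, and let $s=t-a$. Replace $H_{s,i}$ by any other value that is at least $a$, and change the variables $H_{u,i}$ with $u>s$ arbitrarily. This leaves $A_0,\dots,A_t$ unchanged. Indeed, throughout $(s,t]$ the tent started at $s$ is rising and is older than the later tents of $i$. It also keeps $i$ out of the leader set, so those later tents play no role in cancellations.

Consequently, given $\mathcal G_t$, the variable $H_{s,i}$ is conditioned only on being at least $a$. The later variables $H_{u,i}$ are independent of it and of each other, with their original laws.

With probability $a/(a+1)$, therefore, $A_{t+1}(i)=a+1$. Otherwise $A_{t+1}(i)$ is the largest $j\in[a]$ with $H_{t+1-j,i}\ge j$, or zero if there is none. The mean of this quantity is

$$\sum_{j=1}^aj\cdot\frac\alpha j\prod_{k=j+1}^a\Big(1-\frac\alpha k\Big)\ge\alpha\sum_{j=1}^a\frac ja=\frac{\alpha(a+1)}2.$$

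Thus $\mathbb E[A_{t+1}(i)\mid\mathcal G_t]\ge a+\alpha/2$, which proves (9).

*Ties are frequent.* Fix $t<M$. The probability that all tents of action $i$, cancelled or not, vanish at time $t$ is

$$\prod_{j=1}^t\big(1-\mathbb P(2H_{t-j,i}>j)\big)\ge\prod_{j=1}^t\Big(1-\frac{2\alpha}{j+1}\Big)\ge\prod_{j=1}^t\Big(\frac j{j+1}\Big)^{2\alpha}\ge M^{-2\alpha}\ge\frac1N.$$

These events are independent across actions. Hence

$$\mathbb P(|Z_t|\ge2)\ge\mathbb P\big(\mathrm{Bin}(N,1/N)=2\big)=\tfrac12(1-1/N)^{N-1}\ge\tfrac16.$$

Given the player's private randomness, $y_{t+1}$ is $\mathcal G_t$-measurable. So (8) and (9) give $\mathbb E[\mathcal R_M]\ge\alpha M/12$. □

*Proof of Theorem 9.* Let $M=\min\{T,10^4S^2\}$. Then $\log M\le16\log S$, so it suffices to prove a bound of order $\alpha T$. If $M=T$, this is Lemma 10.

Otherwise, repeat each loss of Lemma 10 for a block of $m=\lfloor T/M\rfloor$ rounds, and pad the sequence with zero losses. Strictly inside block $t$, the cumulative loss is a positive combination of $r_{t-1}$ and $r_t$. The leaders there are exactly the actions with $r_{t-1}(i)=r_t(i)=0$. They have zero loss throughout the block and still lead at its end.

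Postponing every move to the end of its block therefore gives a sticky player for the $M$-round game. It increases the loss by at most $m$ per move. It follows that

$$\mathbb E[\mathcal R_T]\ge m(\alpha M/12-S).$$

Since $\alpha\ge\log2/(2\log M)\ge0.4/\sqrt M$ and $\sqrt M=100S$, we have $S\le\alpha M/24$. Thus $\mathbb E[\mathcal R_T]\ge\alpha T/48$, and some fixed loss sequence attains this bound. □

### 5.2 Linear, Lipschitz and Convex Losses

**Corollary 11.** *Every sticky player with budget $S$ has worst-case expected regret*

*(i) $\Omega(T/\log S)$ for $1$-Lipschitz linear losses on the unit ball of $\mathbb R^d$;*

*(ii) $\Omega(T\min\{1,d/\log S\})$ for $1$-Lipschitz losses on that ball;*

*(iii) $\Omega(T\min\{1,d/\log S\})$ for some binary class of Littlestone dimension $d$, when $T\ge4$.*

*Proof.* Let $\ell_t$ denote the losses constructed for Theorem 9.

(i) Take $N=2$, a unit vector $e$, and $f_t(x)=\frac12(\ell_t(1)-\ell_t(2))\langle e,x\rangle$. Whenever the player adopts a point $y$, adopt action 1 with probability $(1+\langle e,y\rangle)/2$, and action 2 otherwise. Unless the two actions are tied, the only leader in the ball is the corresponding point $\pm e$. So this defines a sticky two-action player with budget $S$ and the same expected regret.

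(ii) Choose $N=2^d$ points $z_i$ in the ball at pairwise distance at least $1/2$, and let

$$f_t(x)=\frac1{12}\sum_{i=1}^N(\ell_t(i)-2)\max\{0,1-4\|x-z_i\|\}.$$

The bumps do not overlap, so $f_t$ is $1$-Lipschitz. All coefficients are negative. Hence, for $t\ge1$, the leaders are exactly the points $z_i$ whose action $i$ leads. Any initial point can be replaced by some $z_i$ without increasing its loss in any round. Theorem 9 now applies.

(iii) The $N=2^d$ coordinate functions on $\{0,1\}^N$ have Littlestone dimension $d$ and realize every zero-one loss vector. Use the construction with horizon $\lfloor T/2\rfloor$, and replace $\ell_t$ by the two losses $\mathbf 1_{\ell_t=1}$ and $\mathbf 1_{\ell_t\ge0}$, in this order. Their sum is $\ell_t+1$.

An action that leads between these two rounds has cumulative $\ell$-loss zero at times $t-1$ and $t$. It therefore loses one in the second round and still leads afterwards. Any move to it can be postponed by one round at no cost, which reduces the claim to Theorem 9. □

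The second term in Theorem 5 is also necessary, up to the constant in its exponent. As in Feldman (2016), we use convex losses that single out separated points of the sphere.

**Theorem 12.** *Let $d\ge2$. Every sticky player with budget $S$ has expected regret $\Omega(TS^{-2/(d-1)})$ on some sequence of convex $2$-Lipschitz losses on the unit ball of $\mathbb R^d$.*

*Proof.* Let $M=\min\{T,4S\}$ and $\rho=\frac12M^{-1/(d-1)}$. The ball of radius $1/2$ in $\mathbb R^{d-1}$ contains $M$ points at pairwise distance at least $\rho$. Lift them to points $z_1,\dots,z_M$ of the unit sphere, giving their last coordinates a common, uniformly random sign $\sigma$. Since $\langle z_i,z_j\rangle\le1-\rho^2/2$ for $i\ne j$, each point is at distance at least $\rho^2/2$ from the convex hull of the others.

Divide the rounds into $M$ blocks, each of length at least $T/(2M)$. In block $b$, use the loss

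$$h_b(x)=\operatorname{dist}(x,\operatorname{conv}\{z_b,\dots,z_M\}).$$

In the first round of the block, add $-\eta\langle z_b-z_{b-1},x\rangle$, where $z_0=0$ and $\eta>0$ is small. After each round of block $b$, the unique leader is then $z_b$. Moreover, $h_b(z_M)=0$ for all $b$.

With probability at least $1/2$, the last coordinate of $\sigma y_1$ is nonpositive, and then $h_b(y_1)\ge\sqrt3/2$ for all $b$. The player enters block $b$ at $y_1$ or at some $z_j$ with $j<b$. On this event, she therefore pays at least $\rho^2/2$ per round until she moves.

The expected number of blocks in which she pays this amount throughout is at least $M/4$. Indeed, if $M=T$ she cannot move inside a block, and otherwise the number is at least $M/2-S$. Hence $\mathbb E[\mathcal R_T]\ge\rho^2T/16-O(\eta T)$. Taking $\eta$ small enough completes the proof. □

**Adaptive adversaries** Obliviousness cannot be dropped. Take two actions with first losses $0$ and $1/2$, so that they never tie. In each round $t\ge2$, give loss one to $y_{t-1}$ and zero to the other action.

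The player then loses one in every round in which she does not move. If she moves in round $t$, the lead of her new action grows by one in that round and returns to its previous value in the next. So she cannot move in rounds $t+1$ and $t+2$. She loses at least $2T/3-O(1)$, while the better action loses at most $T/2$. The same example defeats every deterministic sticky player.

## 6 CONCLUSION

The timing of updates can by itself turn exact minimization into a no-regret algorithm, and a Poisson clock with random intensity does so at the optimal rate for linear losses, Lipschitz losses and finite action sets. Two quantitative gaps remain: the constant in the exponent of $S^{-\Theta(1/d)}$ for convex losses, and the logarithmic factor for Littlestone classes. It would also be interesting to know how much faster a player can learn if she may return to earlier leaders as well as move to the current one.
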